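# De-anonymizing Arbitrary Networks Without Seeds: Subexponential Time in General, Polynomial Time Under Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that de-anonymize weakly correlated networks have so far been analysed one random graph model at a time. We give a single seedless algorithm for networks whose edges are independent, with arbitrary unknown probabilities bounded away from one. Suppose that the expected degrees are at least polylogarithmic and polynomially related, and that each of the $n$ nodes has a small fraction of its links inside a cluster of at most $m$ nodes. For every $\epsilon>0$, the algorithm matches all nodes without error in time $n^{O(1)}\exp(m^\epsilon)$. The edge sampling probability may be any positive constant, and may even vanish as a small power of the degree. The case $m=n$ gives subexponential time with no assumption on the structure of the network. Clusters of polylogarithmic size give polynomial time, at correlations where Erdős–Rényi graphs are believed to be intractable.

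## I. Introduction

Records of who interacts with whom are often released with the names removed. Narayanan and Shmatikov [1] showed that this gives little protection: an attacker who holds a second network on the same users can restore the names by matching the two graphs. In the standard model [2], both graphs are obtained by sampling the edges of a hidden ground-truth graph, each edge with probability $s$.

The first practical guarantees assumed some already matched nodes, called seeds. Percolation graph matching was analysed for Erdős–Rényi graphs in [3] and for scale-free graphs in [4], [5]. Chiasserini, Garetto and Leonardi [6] studied clustering in a geometric model. They found that it makes errors more likely, but also lets a compact seed set start a wave that crosses the network. With dense clusters of $m$ nodes, their method needs $m^\epsilon$ seeds. This raises the question of whether the benefit comes from clustering itself or from the geometry used to model it.

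Seedless matching is now well understood for Erdős–Rényi graphs. Polynomial time suffices when the squared correlation exceeds Otter's constant, about $0.338$ [7], and at any constant correlation when degrees are polynomial in $n$ [8]. For sparse graphs below Otter's constant there are subexponential algorithms [9], [10], and there is low-degree evidence against polynomial ones [11]. Separate analyses treat block models [12], [13] and geometric graphs with correlated latent points [14].

Much less is known for an arbitrary matrix of edge probabilities. Rácz and Sridhar [15] prove that exact recovery is possible when all probabilities are at most $n^{-a}$ with $a>1/2$. They ask whether this restriction can be removed and whether efficient algorithms exist. Vassaux [16] gives general information-theoretic criteria for partial recovery. The closest algorithmic result is that of Ding, Fei and Wang [17], which allows arbitrary unknown probabilities but requires correlation $1-O(\log^{-2}n)$. At small constant correlation and polylogarithmic degree, we know of no general method substantially better than guessing $n/\mathrm{polylog}(n)$ seeds.

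We prove the following, under the conditions stated in Sections III and IV.

(i) Every network can be de-anonymized exactly, without seeds, in time $\exp(O(n^\epsilon))$. No expansion, geometry or community structure is assumed.

(ii) Clustering replaces $n$ in this exponent by the cluster size. Only a vanishing fraction of each node's links has to lie inside its cluster.

(iii) For nearly regular networks of polylogarithmic degree, a lower bound on the local clustering coefficient alone gives polynomial time, for every constant $s>0$.

Several ideas are borrowed. Compact seeds and the wave come from [6], and the use of paths to seeds from [9]. Lemmas 3 and 4 adapt the graph decomposition and subspace enumeration used for Unique Games [18], [19]. Estimating an assignment objective from a sample of seeds goes back to [20]. Counting walks to locate denser subgraphs is in the spirit of [21] and of the light and heavy paths of [22].

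## II. Notation and preliminaries

The ground-truth graph has a set $V$ of $n$ nodes. Each of its edges is kept in $G_1$ with probability $s$ and, independently, in $G_2$ with probability $s$. We write $A,B$ for the two adjacency matrices and $\deg_1,\deg_2$ for the degrees. The abbreviation w.h.p. means with probability $1-o(1)$ as $n\to\infty$.

The attacker sees $G_2$ with its nodes renamed. The analysis uses the true names, so a pair $(x,y)$, with $x$ in $G_1$ and $y$ in $G_2$, is *good* if $x=y$ and *bad* otherwise. No argument depends on how the algorithm breaks ties.

A *seed* is a good pair. Our algorithm is given none. When we say that it uses $t$ seeds, we mean that it tries all $t$-tuples of candidate pairs, and that the analysis follows one suitable run.

We use three standard facts.

- A convex quadratic function with rational coefficients can be minimized over a rational polytope in polynomial time [23].
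- A nonnegative matrix with row and column sums at most one can be written, in polynomial time, as a convex combination of partial matchings (Birkhoff–von Neumann).
- *Peeling.* Give each node of a graph a weight $\omega(x)>0$, and repeatedly delete a node with fewer than $\tau\omega(x)$ remaining neighbors. If nothing survives, the edges can be oriented so that each $x$ has fewer than $\tau\omega(x)$ outgoing edges. Hence a nonempty graph with at least $\tau\sum_x\omega(x)$ edges has a nonempty subgraph in which each $x$ has degree at least $\tau\omega(x)$.

## III. Clustered network model

The ground-truth graph contains each edge $xy$ independently with probability $p_{xy}$. Let $d_x=\sum_y p_{xy}$. The matrix $(p_{xy})$ is unknown, and arbitrary apart from three conditions.

**(M1)** $p_{xy}\le 1-\eta$ for all $x,y$.

**(M2)** $d\le d_x\le d^C$ for all $x$, where $C\ge1$ is a constant.

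**(M3)** There is a probability distribution on families of disjoint *clusters*, each of at most $m$ nodes, such that
$$\sum_y\chi_{xy}\,p_{xy}\ge\varphi\, d_x\quad\text{for all }x,$$
where $\chi_{xy}$ is the probability that $x$ and $y$ share a cluster.

Some condition like (M1) is necessary, since the members of an isolated ground-truth clique cannot be told apart. Condition (M3) always holds with $m=n$ and $\varphi=1$. The attacker knows $s,\eta,d,C,m,\varphi$, but not the clusters.

The model includes block models with any number of blocks and soft geometric graphs on any space, provided (M1) and (M2) hold. The clusters of the model in [6] satisfy (M3) with constant $\varphi$. The model also includes any fixed graph with degrees in the required range, after a fraction $\eta$ of its edges has been deleted at random.

## IV. Overview and main results

**Theorem 1.** *For every $\epsilon\in(0,1]$ and $C\ge1$ there are $\xi_0>0$ and a deterministic algorithm with the following property. Suppose that (M1)–(M3) hold and that*
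$$d\ge\log^2 n,\qquad \max\{\log m,\ 1/s,\ 1/\eta,\ 1/\varphi\}\le d^{\xi_0}.$$
*Then, given no seeds, the algorithm w.h.p. matches all $n$ nodes correctly in time $n^{O(1)}\exp(m^\epsilon)$.*

Taking $m=n$ gives a statement about all networks.

**Corollary 1.** *Assume (M1), (M2), $d\ge(\log n)^{1/\xi_0}$ and $s,\eta\ge d^{-\xi_0}$. Then all nodes can be matched w.h.p. in time $\exp(O(n^\epsilon))$.*

Define the local clustering coefficient by $\mathrm{cc}_x=d_x^{-2}\sum_{y,z}p_{xy}p_{yz}p_{zx}$.

**Corollary 2.** *For every $b_0\ge2$ there is $\xi_1>0$ such that the following holds. Assume (M1), $\log^2n\le d\le d_x\le(\log n)^{b_0}$ for all $x$, and $s,\eta\ge d^{-\xi_1}$. Then all nodes can be matched w.h.p. in polynomial time if either*

*(a) (M3) holds with $m\le(\log n)^{b_0}$ and $\varphi\ge d^{-\xi_1}$, or*

*(b) $d_x\le d^{1+\xi_1}$ and $\mathrm{cc}_x\ge d^{-\xi_1}$ for all $x$.*

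The proof is in Appendix C. Corollary 1 covers sparse Erdős–Rényi graphs below Otter's constant, so by [11] polynomial time should not be expected there. Table I collects the results.

**Table I. Main results, for constant $s$ and $\eta$**

| Scenario | Minimum degree | Running time |
|---|---|---|
| Arbitrary structure | $(\log n)^{1/\xi_0}$ | $\exp(O(n^\epsilon))$ |
| Clusters of size $m$ | $\max\{\log^2n,(\log m)^{1/\xi_0}\}$ | $n^{O(1)}\exp(m^\epsilon)$ |
| Clusters of polylogarithmic size | $\log^2 n$ | $n^{O(1)}$ |

The algorithm keeps a complete matching and repairs it in rounds. If the wrongly matched nodes have enough neighbors that can be trusted, one step of a wave corrects many of them. Otherwise some cluster contains a common subgraph of high degree that involves wrongly matched nodes, and we must match part of it from scratch.

This second task is the core of the proof, and we solve it for worst-case graphs. We count walks from a few seeds. If many walks end at the same nodes, the counts reveal a much smaller instance, and we recurse on it (Section VI). If not, a walk is almost determined by its endpoints. A compact seed set then constrains the matching at long distances, and we repeatedly halve the distance until we reach single edges (Section VII). The randomness of the graphs is used only in Section VIII, mainly to show that the pieces we find can be trusted.

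## V. Results on bipartite graphs

Let $D$ be the power of two in $[8d^C,16d^C)$. Put
$$\alpha=\frac{\epsilon}{50C},\quad M_0=2mD,\quad Q=M_0^{\alpha},\quad R=\lceil\log_2M_0\rceil+1,\quad N=D^{R+1},$$
$$\Lambda=\eta^{-1}\log^3N,\qquad s'=s(1-\eta/2),\qquad s''=s(1-\eta/4).$$
In Sections V–VII, $G_1$ and $G_2$ are arbitrary graphs with degrees at most $D$. Inequalities are asserted for sufficiently large $D$. Note that $\log N\le2\log^2M_0$.

**Frames.** A *window* is a ball of radius $R$ in $G_1$ together with a ball of radius $R$ in $G_2$. Each ball has at most $N$ nodes.

A *frame* consists of two bipartite graphs $H_1,H_2$ inside a window. The left and right sides of $H_i$ are sets of nodes of $G_i$, treated as disjoint copies, and $H_i$ contains all edges of $G_i$ between them. Each side has a *cap*, a power of two that bounds the degrees on that side in both graphs. We write $\omega(x)$ for the cap of the side of $x$, and $\mathrm{vol}(S)=\sum_{x\in S}\omega(x)$. A frame also specifies a set of *allowed* pairs, each joining nodes on corresponding sides.

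A *$\tau$-core* is a nonempty set $F$ of nodes of $H_1\cap H_2$ in which each $x$ has at least $\tau\omega(x)$ neighbors. We also write $F$ for the subgraph of $H_1\cap H_2$ that it induces. This subgraph has at least $\tau\,\mathrm{vol}(F)/2$ edges.

**Pieces.** A *piece* is an injective, side-preserving map $\mu$ from $|\mu|$ nodes of $H_1$ into $H_2$. It comes with an *order* $k\in\{1,\dots,D\}$, and each node of its domain carries at most $k$ labels from $\{1,\dots,N^2\}$. An edge of $H_1$ inside the domain is *tested* if its endpoints have no common label.

Let $e(\mu)$ be the number of tested edges, and $c(\mu)$ the number of them that are mapped to edges of $G_2$. Let $I$ be the left part of the domain. The *score* of $x\in I$ is the sum of $B_{\mu(x)\mu(y)}-s'$ over the tested edges $xy$. We call a piece

- *certified* if $I\ne\emptyset$ and every score exceeds $k\Lambda|\mu|/|I|$;
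- *deficient* if all its pairs are good and $c(\mu)<s''e(\mu)-k\Lambda|\mu|$.

The scores add up to $c(\mu)-s'e(\mu)$. Therefore, if
$$c(\mu)-s'e(\mu)>2k\Lambda|\mu|\log N,\tag{1}$$
then for some $j$ the $j$-th largest score exceeds $k\Lambda|\mu|/j$. Keeping only the $j$ best left nodes gives a certified piece.

**Theorem 2.** *For every integer $i\ge0$ and every $\gamma\in(0,1]$ there is $\xi=\xi(i,\gamma)\in(0,\gamma/100]$ such that the following holds when $\max\{\log M_0,1/s,1/\eta\}\le D^\xi$. Consider a frame with caps in $[D^\gamma,D]$. Suppose that it contains a $D^{-\xi}$-core $F$ of volume $M\le\min\{M_0,Q^{8+i/2}\}$. Suppose also that the good pairs of $F$ are allowed, and that no piece made of them is deficient. Then an algorithm that does not know $F$ finds a certified piece made of allowed pairs, in time $N^{O(Q^{12})}$.*

The proof is by induction on $i$ and ends in Section VII. Write $\tau=D^{-\xi}$.

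Let $\mu_F$ be the piece made of all good pairs of $F$, with labels of order $k\le D^{\gamma/8}$ that leave at least half the edges of $F$ tested. We have $|F|\le MD^{-\gamma}$, $e(\mu_F)\ge\tau M/4$ and $\Lambda\log N\le D^{10\xi}$. Since $\mu_F$ is not deficient,
$$c(\mu_F)-s'e(\mu_F)\ge MD^{-4\xi},\qquad 2k\Lambda\,MD^{-\gamma}\log N\le MD^{-\gamma/2}.\tag{2}$$
So $\mu_F$ satisfies (1). If $M\le Q^8$, we use all of $F$ as seeds, with no labels. This settles $i=0$, with $\xi=\gamma/100$.

For $i\ge1$ we may assume $M>Q^8$. We choose, in this order,
$$\rho=\xi(i-1,\gamma),\qquad\delta=\frac{\alpha^2\rho}{1000},\qquad\kappa=\frac{\xi(i-1,\delta)}2,\qquad\xi=\frac{\kappa\delta}{1000},$$
and we set
$$K=D^{6\delta},\qquad L=D^{7\delta/\alpha},\qquad q=D^{-\kappa\delta/2}=D^{-500\xi}.$$
Since $D,M\le M_0$, these choices give
$$D^\kappa,\ \ 1/q,\ \ \log M_0,\ \ (K/\tau)^j\ \le\ Q^{1/10}\qquad\text{whenever }D^{\gamma j}\le M.\tag{3}$$

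## VI. Dense clusters

This section describes two reductions to smaller cores, and what follows when both fail.

Choose at most $Q^4+1$ pairs on one side of the frame. Let $g_j(x)$ and $h_j(x)$ count the walks of length $j$ from these pairs to $x$, in $H_1$ and $H_2$ respectively. Choose $j\le\log_2M_0$, and powers of two $g,h\le M_0$ and $k^*\in[D^\delta,D]$. Put
$$T_1=\{x:g\le g_j(x)<2g\},\qquad T_2=\{x:h\le h_j(x)<2h\}.$$
The corresponding *derived frame* keeps $T_1,T_2$ on their side, with the old cap. On the opposite side it keeps the nodes of $H_1$ (of $H_2$) with at most $k^*$ neighbors in $T_1$ (in $T_2$), with cap $k^*$. There are $N^{O(Q^4)}$ derived frames.

We run the algorithm for $(i-1,\gamma)$ on the given frame, and the algorithm for $(i-1,\delta)$ on every derived frame. By induction, one of these runs succeeds unless both of the following hold.

**(S1)** $F$ contains no $D^{-\rho}$-core of volume at most $M/\sqrt Q$.

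**(S2)** No derived frame has a $D^{-2\kappa}$-core that is contained in $F$ and has volume at most $M/\sqrt Q$.

We assume (S1) and (S2) from now on. For a walk starting on a given side, let $\omega_0,\omega_1,\dots$ be the successive caps, and let $\Omega_j=\omega_0\cdots\omega_{j-1}$.

**Lemma 1.** *Let $Z\subseteq F$ be a nonempty set of at most $Q^4+1$ nodes on one side, and define $g_j,h_j$ from its good pairs. Let $j\ge1$ satisfy $|Z|\Omega_j\le2M/Q$. Run $j$ steps of simple random walk on $F$ from a uniform node of $Z$. With probability at least $1-q$, the endpoint $y$ satisfies $g_j(y),h_j(y)\le K^j$.*

*Proof.* Let $f_r(y)$ count the walks of length $r$ from $Z$ to $y$ in $F$, so that $f_r\le g_r,h_r$. Define
$$\Psi_r=\sum_{y:\,f_r(y)>0}\frac{f_r(y)^{3+\kappa}}{g_r(y)h_r(y)}.$$
Then $\Psi_0=|Z|$. We claim that
$$\Psi_{r+1}\le q^{-4}\omega_r\Psi_r\qquad(r<j).\tag{4}$$

Split the nodes with $f_r>0$ into classes $T$ according to the powers of two $f,g,h$ for which $f\le f_r<2f$, $g\le g_r<2g$ and $h\le h_r<2h$. There are at most $D^{4\xi}$ classes. Each satisfies $T\subseteq T_1\cap T_2$ and $\omega_r|T|\le|Z|\Omega_{r+1}\le2M/Q$.

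Fix a class. For $y\in F$, let $k_0(y)$ be the number of its $F$-neighbors in $T$. Let $k_1(y)$ and $k_2(y)$ be the numbers of its neighbors in $T_1$ and $T_2$, in $H_1$ and $H_2$ respectively. Then $k_0\le k_1,k_2\le D$ and $\sum_yk_0(y)\le\omega_r|T|$. We show that
$$\sum_{y:\,k_0(y)>0}\frac{k_0^{3+\kappa}}{k_1k_2}\le3D^{\kappa\delta}\omega_r|T|.\tag{5}$$

The nodes with $k_0\le D^\delta$ contribute at most $D^{\kappa\delta}\omega_r|T|$. Those with $\max(k_1,k_2)>D^\kappa k_0$ contribute at most $\omega_r|T|$. Let $Y$ be the set of remaining nodes. It contributes at most $D^\kappa$ times the number of $F$-edges between $T$ and $Y$. So (5) holds unless this number exceeds $D^{-\kappa}\omega_r|T|$.

Suppose that it does. Then there is a power of two $k^*\in[D^\delta,D]$ for which the set $Y^*=\{y\in Y:k^*/2<\max(k_1,k_2)\le k^*\}$ is joined to $T$ by
$$e^*\ge D^{-\kappa}\omega_r|T|/\log_2(2D)$$
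edges of $F$. By the definition of $Y$, also $e^*\ge D^{-\kappa}k^*|Y^*|/2$. In the derived frame, $T\cup Y^*$ therefore has volume at most $D^{2\kappa}e^*$, and by peeling it contains a $D^{-2\kappa}$-core. Since $e^*\le\omega_r|T|$, this volume is also at most $3D^\kappa\omega_r|T|\le M/\sqrt Q$. This contradicts (S2), so (5) holds.

For each $y$, the class that contributes most to $f_{r+1}(y)$ gives
$$f_{r+1}(y)\le2D^{4\xi}fk_0(y),\qquad g_{r+1}(y)\ge gk_1(y),\qquad h_{r+1}(y)\ge hk_2(y).$$
Using (5),
$$\Psi_{r+1}\le(2D^{4\xi})^4\cdot3D^{\kappa\delta}\omega_r\sum_T|T|\frac{f^{3+\kappa}}{gh}\le192\,D^{16\xi+\kappa\delta}\omega_r\Psi_r.$$
This proves (4), and so $\Psi_j\le q^{-4j}|Z|\Omega_j$.

At most $2q^{2j}|Z|\Omega_j$ walks of $F$ end at a node with $f_j<q^{2j}\max(g_j,h_j)$. Consider any other walk that ends at a node with $\max(g_j,h_j)>K^j$. It contributes
$$f_j^\kappa\cdot\frac{f_j}{g_j}\cdot\frac{f_j}{h_j}\ge(q^6K^\kappa)^j=q^{-6j}$$
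to $\Psi_j$, so there are at most $q^{2j}|Z|\Omega_j$ such walks. Each walk has probability at most $\tau^{-j}/(|Z|\Omega_j)$. The failure probability is thus at most $3(q^2/\tau)^j\le q$. ∎

**Lemma 2.** *Both caps are smaller than $Q^2$.*

*Proof.* Let the caps be $a\le b$, and suppose that $b\ge Q^2$. Start walks on the side with cap $a$. Since $M\ge\tau ab$, we have $\Omega_1\le M/Q$ and $\omega_1\ge Q^2$. Let $j$ be the largest index with $\Omega_j\le M/Q$ and $\omega_j\ge Q^2$.

If $\omega_{j+1}\ge Q^2$, maximality gives $\Omega_{j+1}>M/Q$. Otherwise it gives $\Omega_{j+2}>M/Q$. In both cases $\Omega_{j+1}>M/Q^3$.

Take $|Z|=\lceil MQ/\Omega_{j+1}\rceil\le Q^4+1$. Then $|Z|\Omega_j\le MQ/\omega_j+\Omega_j\le2M/Q$. Such a set $Z$ exists, because $|Z|\le2M/(Qa)$ and $F$ has at least $\tau M/(2a)$ nodes on the starting side.

The walk of Lemma 1 has at most $M/\omega_j$ possible endpoints. An endpoint with $g_j\le K^j$ has probability at most $(K/\tau)^j/(|Z|\Omega_j)$. Hence
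$$\frac12\le\frac{(K/\tau)^jM}{|Z|\Omega_{j+1}}\le Q^{-9/10},$$
a contradiction. ∎

## VII. Sparse clusters

Under (S1) and (S2) we construct a piece directly. The algorithm tries every integer $M\le M_0$, so we may treat $M$ as known.

Let $\Delta<Q^2$ be the geometric mean of the two caps, and let $\ell$ be the largest integer with $\Delta^\ell\le M/Q^2$. Then $2\le\ell\le\log_2M_0$. For either starting side, $\Delta^j/Q\le\Omega_j\le Q\Delta^j$. So Lemma 1 applies to every single node of $F$ and every $j\le\ell$.

Let $(x_j)_{j\in\mathbb Z}$ be the stationary simple random walk on $F$. It is reversible, and $\mathbb P(x_0=x)\le\omega(x)/(\tau M)$.

### A. Removing small dense sets

For a subgraph $H'$ of $H_1$, let $W(x,y)=H'(x,y)/\omega(x)$. This matrix is substochastic, and self-adjoint for the inner product $\langle\phi,\phi'\rangle=\sum_x\omega(x)\phi(x)\phi'(x)$. Put
$$\ell_0=\left\lceil\frac{5\log M}{\rho\log D}\right\rceil.$$
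Since $M\ge D^\gamma$ and $\rho\le\gamma$, we have $\ell\le\ell_0$ and $Q^{1/\ell_0}\ge D^{\alpha\rho/6}$.

**Lemma 3.** *In time $N^{O(1)}$ we can give each node of $H_1$ at most $D^{\rho/2}$ labels with the following properties. Let $H'$ consist of the edges whose endpoints have no common label. Then $H'$ misses at most a fraction $q/\ell$ of the edges of $F$, and*
$$W^j(x,y)\le Q^2\omega(y)/M\qquad\text{for all }x,y\text{ and all }j\ge\ell_0.\tag{6}$$

*Proof.* Let $\lambda=D^{-\rho/4}$, and start with $H'=H_1$. For a node $x$, let $\phi_j(y)=W^j(x,y)/\omega(y)$, so that $\phi_{j+1}=W\phi_j$. Let $U_x$ be the set of $y$ with $\phi_j(y)>Q/M$ for some $0\le j\le\ell_0$. Then $\mathrm{vol}(U_x)\le(\ell_0+1)M/Q\le M/\sqrt Q$.

Suppose that some $U_x$ contains a nonempty set $U$ in which each $y$ has at least $\lambda^2\omega(y)$ neighbors in $H'$. Give a new label to the nodes of $U$, delete the edges inside $U$, and recompute $W$. Repeat while this is possible. There are at most $N^2$ steps, and each node receives at most $\lambda^{-2}$ labels.

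By (S1) and peeling, a step deletes at most $D^{-\rho}\mathrm{vol}(U\cap F)$ edges of $F$. The total is at most $D^{-\rho/2}M$, which is a fraction at most $2D^{-\rho/2}/\tau\le q/\ell$.

Now consider the final graph. Fix $x$, and let $\Pi$ denote restriction to $U_x$. The edges inside $U_x$ can be oriented so that each $y$ has at most $\lambda^2\omega(y)$ outgoing edges. By Cauchy–Schwarz, for any $\phi$,
$$|\langle\phi,\Pi W\Pi\phi\rangle|\le2\sum_{y\to z}|\phi(y)\phi(z)|\le2\lambda\|\phi\|^2.$$
For $j<\ell_0$, the function $\Pi\phi_{j+1}-\Pi W\Pi\phi_j$ is at most $Q/M$ pointwise. Moreover $W$ does not increase the maximum norm, the maximum norm is at most $\|\cdot\|$, and $\|\phi_0\|\le1$. Hence
$$\Pi\phi_{\ell_0}\le(2\lambda)^{\ell_0}+\ell_0Q/M\le Q^2/M$$
pointwise. Outside $U_x$ this bound is immediate. It persists for all later $j$. ∎

We keep these labels and this $W$ for the rest of the section.

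### B. Using a compact seed set

For a function $X$ on allowed pairs, let $\bar X(u)=\sum_vX(u,v)$. On such functions we use the inner product in which $(u,v)$ has weight $\omega(u)$.

A *fractional matching* is a nonnegative $X$ with row and column sums at most one and $\sum_u\omega(u)\bar X(u)\le M$. It satisfies $\|X\|^2,\|\bar X\|^2\le M$. The indicator $\mathbf 1$ of the good pairs of $F$ is a fractional matching.

Let $t=\lceil Q^{11}\rceil$. Draw $\sigma_1,\dots,\sigma_t$ independently from $F$, with probabilities $\omega(\sigma)/M$. Define
$$\hat X=\frac1t\sum_{j=1}^t\frac{M}{\omega(\sigma_j)}\,\mathbf 1_{(\sigma_j,\sigma_j)}.$$
Then $\mathbb E\hat X=\mathbf 1$. This sampling only serves to show that suitable seeds exist.

**Lemma 4.** *Let $1\le r\le\ell$. Let $\Gamma$ be a given positive semidefinite operator on functions of allowed pairs, with nonnegative rational entries such that*
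$$\sum_z\Gamma\big((u,v),(w,z)\big)\le\beta\,W^{2r}(u,w)\qquad\text{for all }u,v,w.$$
*Using $t$ seeds, we can compute in polynomial time a fractional matching $X$ such that $E=X-\mathbf 1$ satisfies*
$$\langle E,\Gamma E\rangle\le2\beta MD^{-\alpha\rho r/6},\qquad\langle\bar E,W^{2r}\bar E\rangle\le2MD^{-\alpha\rho r/6}.$$

*Proof.* Let $j=\lceil\ell_0/(2r)\rceil$, so that $2rj\ge\ell_0$ and $j\le\ell_0/r$. Define a seminorm by
$$\|E\|_*^2=\beta^{-j}\langle E,\Gamma^jE\rangle+\langle\bar E,W^{2rj}\bar E\rangle.$$
The diagonal entry of $\Gamma^j$ at $(\sigma,\sigma)$ is at most $\beta^jW^{2rj}(\sigma,\sigma)$. By independence and (6),
$$\mathbb E\|\hat X-\mathbf 1\|_*^2\le\frac{2M}t\sum_{\sigma\in F}W^{2rj}(\sigma,\sigma)\le\frac{2MQ^2}t.$$
Take seeds that attain this bound, and let $X$ be a fractional matching that minimizes $\|X-\hat X\|_*$. Since $\mathbf 1$ is feasible, $\|E\|_*\le2\|\hat X-\mathbf 1\|_*$, and so $\|E\|_*^2\le2M/Q$.

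Also $\|E\|^2\le2M$, because $X$ and $\mathbf 1$ are nonnegative. Hölder's inequality in an eigenbasis of $\Gamma$ gives
$$\langle E,\Gamma E\rangle\le\|E\|^{2-2/j}\langle E,\Gamma^jE\rangle^{1/j}\le2\beta MQ^{-1/j}\le2\beta MD^{-\alpha\rho r/6}.$$
The same argument applies to $\bar E$ and $W^{2r}$. ∎

### C. From long distances to single edges

A *guide at distance $r$* is a symmetric relation $\sim$ on allowed pairs such that $(u,v)\sim(w,z)$ implies $H_2^r(v,z)\ge1$. Here $H_2^r(v,z)$ is the number of walks of length $r$ from $v$ to $z$. The *error* of the guide is
$$\mathrm{err}=\mathbb P\{(x_0,x_0)\not\sim(x_r,x_r)\}.$$
The guide is *narrow* if, for all $u,v,w$, at most $L^r$ nodes $z$ satisfy $(u,v)\sim(w,z)$.

**Lemma 5.** *Using $O(t\log\ell)$ seeds, we can compute a narrow guide at distance 1 with error $O(\ell^2q)$.*

*Proof.* Let $r_1=\lceil\alpha\ell\rceil$ and $r_0=\ell-r_1$. Let $r_{j+1}=\lceil r_j/2\rceil$ for $j\ge1$, stopping at the value 1. Consecutive distances $r,r'$ satisfy $r'\le r$ and $r+r'\le\min\{\ell,r'/\alpha\}$. Since $\Delta^\ell>M/Q^4$ and $\Delta^{r_1}\le Q^3$, we also have $\Omega_{r_0}\ge M/Q^8$.

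At distance $r_0$, relate $(u,v)$ and $(w,z)$ whenever $H_2^{r_0}(v,z)\ge1$. This guide has error zero. We now turn a guide at distance $r$ into a narrow guide at the next distance $r'$, with error at most $4\,\mathrm{err}+16q$. There are at most $\log_2\ell+2$ steps, so this proves the lemma.

*Construction.* For a function $X$, a node $v$ of $H_2$ and an allowed pair $(w,z)$, put
$$S_X(v;w,z)=\sum_{(x,y)\sim(w,z)}W^r(w,x)\,X(x,y)\,\mathbb 1\{H_2^{r+r'}(v,y)\le K^{r+r'}\}.$$
We choose a nonnegative $X$ below. Define the list
$$\mathcal L(v,w)=\{z:H_2^{r'}(v,z)\ge1,\ S_X(v;w,z)\ge\tau^r/4\},$$
and empty it if it has more than $L^{r'}$ elements. The new guide relates $(u,v)$ and $(w,z)$ when $z\in\mathcal L(v,w)$ and $v\in\mathcal L(z,u)$. It is symmetric and narrow. By reversibility, it suffices to prove that
$$\mathbb P\{x_0\notin\mathcal L(x_{-r'},x_0)\}\le2\,\mathrm{err}+8q.\tag{7}$$

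*List sizes.* For fixed $v$ and $y$, at most $H_2^{r+r'}(v,y)$ nodes $z$ satisfy both $H_2^{r'}(v,z)\ge1$ and $H_2^r(z,y)\ge1$. So the list initially has at most $4\tau^{-r}K^{r+r'}(W^r\bar X)(w)$ elements. It is therefore not emptied if $(W^r\bar X)(w)\le1/q$.

*The value at the true matching.* Consider these four events:

1. the walk $x_0,\dots,x_r$ stays in $H'$;
2. $(x_0,x_0)\sim(x_r,x_r)$;
3. $H_2^{r+r'}(x_{-r'},x_r)\le K^{r+r'}$;
4. $H_1^r(x_0,x_r)\le K^r$.

By Lemmas 1 and 3, all four hold with probability at least $1-\mathrm{err}-3q$. Call $(x_{-r'},x_0)$ *regular* if, conditionally on it, they hold with probability at least $1/2$. By Markov's inequality, it is regular except with probability $2\,\mathrm{err}+6q$.

Given $x_0$, a walk in $F\cap H'$ has probability at most $\tau^{-r}$ times its weight in $W^r$. Hence, in the regular case, the nodes $x=x_r$ that satisfy events 2–4 contribute at least $\tau^r/2$ to $S_{\mathbf 1}(x_{-r'};x_0,x_0)$.

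*First step.* For $r=r_0$, take $X=\hat X$. In the regular case, the contribution of those same nodes to $S_{\hat X}$ is an average of $t$ independent nonnegative variables. Their mean is at least $\tau^r/2$. By event 4 and (3), each is at most $MK^r/\Omega_r\le Q^9$. By Chebyshev's inequality, the average is below $\tau^r/4$ with probability at most $8Q^9/(t\tau^r)\le q$.

Moreover, $(W^r\bar{\hat X})(x_0)$ has mean at most one, so it exceeds $1/q$ with probability at most $q$. Thus (7) holds on average over the seeds, and hence for some choice of them.

*Later steps.* Now the old guide is narrow. Let $W_2(z,v)=H_2(z,v)/\omega(z)$, and define the positive semidefinite operator $\Gamma$ by
$$\langle E,\Gamma E\rangle=\sum_{(w,z)}\sum_v\omega(w)\,W_2^{r'}(z,v)\,S_E(v;w,z)^2.$$
Its entries are nonnegative, and
$$\Gamma\big((x,y),(x',y')\big)\le\sum_{(w,z)}W^r(x,w)W^r(w,x')\,\mathbb 1\{(x,y)\sim(w,z)\sim(x',y')\}.$$
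Using narrowness for the sums over $y'$ and $z$, we see that Lemma 4 applies with $\beta=L^{2r}$. Let $X$ be the resulting fractional matching, and let $E=X-\mathbf 1$. No list is emptied, since $\bar X\le1$.

We have $\mathbb P(x_0=w,\,x_{-r'}=v)\le\omega(w)W_2^{r'}(w,v)/(\tau^{r'+1}M)$. Therefore
$$\mathbb E\,S_E(x_{-r'};x_0,x_0)^2\le2\tau^{-r'-1}L^{2r}D^{-\alpha\rho r/6}\le q\tau^{2r}/16.$$
The last inequality holds because $\tau^{-4}L^2\le D^{\alpha\rho/60}$. So $|S_E|\le\tau^r/4$ except with probability $q$, and (7) follows. ∎

### D. Completing the proof of Theorem 2

With the guide of Lemma 5, define the self-adjoint operator
$$T\big((u,v),(w,z)\big)=W(u,w)\,\mathbb 1\{(u,v)\sim(w,z)\}.$$
Apply Lemma 4 with $\Gamma=T^2$, $r=1$ and $\beta=L^2$. The resulting $X$ satisfies
$$|\langle X,TX\rangle-\langle\mathbf 1,T\mathbf 1\rangle|\le2\sqrt M\,\|TE\|\le3MLD^{-\alpha\rho/12}\le qM.$$
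In the same way, $|\langle\bar X,W\bar X\rangle-\langle\bar{\mathbf 1},W\bar{\mathbf 1}\rangle|\le qM$.

Give $\mu_F$ the labels of Lemma 3, with order $k=\lfloor D^{\rho/2}\rfloor$. Then
$$\langle\bar{\mathbf 1},W\bar{\mathbf 1}\rangle=2e(\mu_F),\qquad\langle\mathbf 1,T\mathbf 1\rangle\ge2c(\mu_F)-O(\ell^2q)M.$$

Decompose the left and right parts of $X$ into partial matchings. Draw one of each independently, and let $\mu$ be their union, with the same labels. Every edge joins the two sides, and related pairs are adjacent in $H_2$. Hence
$$\mathbb E\,c(\mu)\ge\tfrac12\langle X,TX\rangle,\qquad\mathbb E\,e(\mu)=\tfrac12\langle\bar X,W\bar X\rangle,\qquad\mathbb E|\mu|\le MD^{-\gamma}.$$
By (2),
$$\mathbb E\big[c(\mu)-s'e(\mu)-2k\Lambda|\mu|\log N\big]\ge M\big(D^{-4\xi}-O(\ell^2q)-D^{-\gamma/2}\big)>0.$$
So one of the polynomially many combinations satisfies (1), and it yields a certified piece.

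This section uses $O(Q^{12})$ seeds and time $N^{O(1)}$ for each choice of them. The recursion has constant depth and $N^{O(Q^4)}$ branches per level. The total time is $N^{O(Q^{12})}$. ∎

## VIII. The de-anonymization procedure

We now prove Theorem 1. Let $\gamma=1/(2C)$, $\xi=\xi(\lceil2/\alpha\rceil,\gamma)$ and $\xi_0=\xi/100$. Condition (M3) implies $m\ge\varphi d\ge\sqrt d$. Hence $M_0\le m^{4C}$ and $\log M_0\le D^\xi$, so Theorem 2 applies to cores of any volume up to $M_0$.

### A. Properties of the random graphs

Write $\Phi(S)=\sum_{x\in S}\deg_1(x)$ and $e_1(S,S')=\sum_{x\in S,\,y\in S'}A_{xy}$. For a bijection $\pi$, let $\mathcal W=\{x:\pi(x)\ne x\}$ be its set of wrongly matched nodes, and put
$$\mathrm{sc}_S(x,y)=\sum_{w\in S}A_{xw}\big(B_{y\pi(w)}-s'\big).$$

**Lemma 6.** *W.h.p. all of the following hold.*

*(a) For every $x$, both degrees of $x$ lie in $[0.9sd_x,\,1.1sd_x]$. Moreover $\sum_yA_{xy}B_{xy}\ge s''\deg_1(x)$ and $\sum_y\chi_{xy}A_{xy}\ge\varphi\deg_1(x)/2$.*

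*(b) For all sets $I,J$,*
$$\sum_{x\in I,\,w\in J}A_{xw}(s''-B_{xw})\le d^{-1/3}\big(\Phi(I)+\min\{\Phi(J),\Phi(V\setminus J)\}\big).$$

*(c) For every $\pi$, every set $S$, and every injection $\nu:I\to V$ made of bad pairs,*
$$\sum_{x\in I}\mathrm{sc}_{V\setminus S}(x,\nu(x))\le d^{-1/3}\big(\Phi(I)+\Phi(\mathcal W)+\Phi(S)\big).$$

Call a piece *misleading* if it is certified and more than a fraction $1/\log N$ of its left pairs are bad. Call a family of pieces *disjoint* if their left domains are disjoint and their left images are disjoint.

**Lemma 7.** *W.h.p., in every window, every disjoint family of misleading pieces has at most $\log n$ left nodes in total. The same holds for deficient pieces.*

Both lemmas are proved in Appendix B. We assume their conclusions, and the rest of the argument is deterministic.

### B. One round

Start from any bijection $\pi$. A pair $(x,y)$ is *proper* if $y\ne\pi(x)$ and $\deg_2(y)\le4\deg_1(x)$. To *apply* a matching $\nu$ made of proper pairs, we insert its pairs into $\pi$, remove the pairs that conflict with them, and complete the bijection arbitrarily.

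Each good pair $(x,x)$ of $\nu$ lowers $\Phi(\mathcal W)$ by $\deg_1(x)$. A bad pair $(x,y)$ can spoil only $x$ and $y$, so it raises $\Phi(\mathcal W)$ by at most $6\deg_1(x)$.

**Step 1: search for pieces.** For every window and all powers of two $a,b\in[D^\gamma,D]$, form a frame with caps $a,b$. Its left side consists of the window's nodes with $a/4<\deg_1\le a/2$ in $G_1$, and with $\deg_2\le a$ in $G_2$. Its right side is defined in the same way from $b$. Allow all right pairs and all proper left pairs.

Run the algorithm of Theorem 2 repeatedly on this frame. After each certified piece, disallow every left pair that shares a node with a left pair of that piece. If the pieces found in one frame reach $\log^{3/2}n$ left pairs in total, apply these left pairs and end the round.

**Step 2: wave.** If Step 1 fails in every frame, put $\theta=s\eta/8$ and
$$\mathcal Y=\{x:\mathrm{sc}_V(x,\pi(x))<\theta\deg_1(x)\}.$$
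A proper pair $(x,y)$ *passes* if $\mathrm{sc}_{V\setminus\mathcal Y}(x,y)\ge\theta\varphi\deg_1(x)/6$. If no pair passes, halt. Otherwise give $(x,y)$ weight $\deg_1(x)$, and apply a maximum-weight matching of passing pairs.

**Lemma 8.** *If $\mathcal W\ne\emptyset$, a round strictly decreases $\Phi(\mathcal W)$. If $\mathcal W=\emptyset$, the algorithm halts without changing $\pi$.*

*Proof.* Suppose that Step 1 succeeds. By Lemma 7, the fraction of bad pairs among those applied is at most $1/\log N+\log^{-1/2}n=o(1)$. Their $G_1$-degrees agree within a factor of two, so $\Phi(\mathcal W)$ decreases. In particular, Step 1 cannot succeed when $\mathcal W=\emptyset$.

Now suppose that Step 1 fails. Let $\mathcal Y^+=\mathcal Y\cup\mathcal W$. For $x\notin\mathcal W$, Lemma 6(a) gives $\mathrm{sc}_V(x,x)\ge2\theta\deg_1(x)-e_1(\{x\},\mathcal W)$. So each node of $\mathcal Y\setminus\mathcal W$ has more than a fraction $\theta$ of its edges going to $\mathcal W$. This gives the first bound below. The second follows from Lemma 6(c), with $\nu=\pi$ on $\mathcal W\setminus\mathcal Y$ and $S=\emptyset$:
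$$\Phi(\mathcal Y^+)\le2\Phi(\mathcal W)/\theta,\qquad\Phi(\mathcal W\setminus\mathcal Y)\le d^{-1/4}\Phi(\mathcal W).\tag{8}$$
By Lemma 6(c) with $S=\mathcal Y$, any matching of bad passing pairs has weight at most $d^{-1/4}\Phi(\mathcal W)$. If $\mathcal W=\emptyset$, every proper pair is bad, so no pair passes and the algorithm halts.

Let $\mathcal W\ne\emptyset$. We claim that
$$e_1(\mathcal W,V\setminus\mathcal Y^+)\ge\varphi\,\Phi(\mathcal W)/4.\tag{9}$$
Given (9), Lemma 6(b) and (8) yield
$$\sum_{x\in\mathcal W}\mathrm{sc}_{V\setminus\mathcal Y}(x,x)\ge2\theta\,e_1(\mathcal W,V\setminus\mathcal Y^+)-2d^{-1/4}\Phi(\mathcal W)\ge\theta\varphi\,\Phi(\mathcal W)/3.$$
Each term is at most $\deg_1(x)$, so the good passing pairs have total weight at least $\theta\varphi\Phi(\mathcal W)/6$. The matching applied in Step 2 is at least this heavy, and its bad part weighs at most $d^{-1/4}\Phi(\mathcal W)$. Hence $\Phi(\mathcal W)$ decreases.

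It remains to show that Step 1 succeeds if (9) fails.

*Finding a core.* By Lemma 6(a), there is then a family of clusters with $\sum_{\mathcal C}e_1(\mathcal W\cap\mathcal C,\mathcal Y^+\cap\mathcal C)\ge\varphi\Phi(\mathcal W)/4$. By (8), one of its clusters satisfies
$$e_1(\mathcal W\cap\mathcal C,\ \mathcal Y^+\cap\mathcal C)\ge\frac{\varphi\theta}8\,\Phi(\mathcal Y^+\cap\mathcal C)>0.$$
By Lemma 6(b), at least $(s\varphi\theta/20)\Phi(\mathcal Y^+\cap\mathcal C)$ of these ordered edges also lie in $G_2$.

Put $\mathcal W\cap\mathcal C$ on the left and $\mathcal Y^+\cap\mathcal C$ on the right. Among the at most $(\log_2D)^2$ pairs of degree ranges used in Step 1, keep the one with the most common edges. The selected nodes have volume at most $8\Phi(\mathcal Y^+\cap\mathcal C)$, and also at most $M_0$. Since $s\varphi\theta/(160\log_2^2D)\ge8D^{-\xi}$, peeling gives a subgraph $F_0$ of $G_1\cap G_2$ in which every $x$ has degree at least $8D^{-\xi}\omega(x)$.

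*Placing it in a window.* Grow balls in $F_0$ around any node $u$. Since $2^R>M_0$, there is a radius $r<R$ at which the next step multiplies the volume by at most two. The ball of radius $r+1$ then spans at least $2D^{-\xi}$ times its volume in edges. So it contains a $2D^{-\xi}$-core $F_1$ of a frame in the window centered at $(u,u)$. The left side of $F_1$ lies in $\mathcal W$, so its good pairs are initially allowed.

*Applying Theorem 2.* Take a maximal disjoint family of deficient pieces made of good pairs of $F_1$, and remove their left nodes from $F_1$. By Lemma 7, this removes at most $\log n$ nodes. By maximality, no deficient piece remains.

As long as Step 1 has not succeeded in this frame, it has disallowed fewer than $2\log^{3/2}n$ good pairs. Remove those nodes too. The total removed is at most $3d^{3/4}$, which is less than $D^{-\xi}$ times either cap. What remains is therefore a $D^{-\xi}$-core satisfying the hypotheses of Theorem 2. So every call finds a further certified piece, until Step 1 succeeds. ∎

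### C. Running time

The integer $\Phi(\mathcal W)$ is at most $n^2$. By Lemma 8, the algorithm halts at the true matching after at most $n^2+1$ rounds. Each round makes $n^{O(1)}$ calls to Theorem 2. Each call takes time
$$N^{O(Q^{12})}=\exp\big(O(m^{48\epsilon/50}\log^2m)\big)\le\exp(m^\epsilon).$$
This proves Theorem 1. ∎

## IX. Conclusions

The benefit of clustering observed in [6] does not depend on geometry. For arbitrary independent edge probabilities, the superpolynomial part of the cost of an attack is at most $\exp(m^\epsilon)$, where $m$ is the size of the clusters that hold a small share of each node's links. No seeds are needed, and the case $m=n$ bounds the cost for every network in the model.

The results are asymptotic. The constant $\xi_0$ produced by the induction is extremely small, and we make no claim about practical performance. The proof also needs the expected degrees to be polynomially related. Removing this condition, and lowering the degree requirement of Corollary 1 to order $\log n$, remain open.

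## Appendix A. Concentration inequalities

**Lemma 9.** *Fix a list of entries $(e,e')$, where $e$ and $e'$ are unordered pairs of distinct nodes. Suppose that each pair occurs at most twice as $e$ and at most twice as $e'$.*

*If $e\ne e'$ in every entry, then $\mathbb P\{\sum A_e(B_{e'}-s')>u\}\le\exp(-\eta u/14)$.*

*If $e=e'$ in every entry, then $\mathbb P\{\sum A_e(s''-B_e)>u\}\le\exp(-\eta u/14)$.*

*Proof.* Let $\lambda=\eta/2$. If $e\ne e'$, then $B_{e'}$ is independent of $A_e$ and has mean at most $s(1-\eta)$. Given $A_e=1$,
$$\mathbb E\exp\big(\lambda(B_{e'}-s')\big)\le\exp\big(s(1-\eta)\lambda(1+\lambda)-\lambda s'\big)\le1.$$
If $e=e'$, then given $A_e=1$ the variable $B_e$ has mean $s$, and
$$\mathbb E\exp\big(\lambda(s''-B_e)\big)\le\exp\big(\lambda s''-s\lambda(1-\lambda/2)\big)=1.$$
Each entry shares a pair with at most six others. So the list splits into seven classes, each consisting of independent entries. By convexity, the exponential of $\lambda/7$ times the whole sum has mean at most one. Markov's inequality completes the proof. ∎

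## Appendix B. Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Part (a) follows from Chernoff bounds, since $s^2\eta^2\varphi d\gg\log n$.

For (b), describe $I$ and either $J$ or its complement by listing their elements. For (c), list $\nu$, $S$, and the restriction of $\pi$ to $\mathcal W$. In both cases there are $n^{O(h)}$ descriptions with $h$ elements.

In (c), the entries are $(\{x,w\},\{\nu(x),\pi(w)\})$. Terms with $\nu(x)=\pi(w)$ are nonpositive and can be dropped. Since $\nu(x)\ne x$, an entry can have $e=e'$ only if $w=\nu(x)$. Such entries contribute at most $|I|$.

By Lemma 9 and a union bound, w.h.p. each sum in (b) and (c) is $O(h\eta^{-1}\log n)$. By (a), every degree is much larger than $d^{1/3}\eta^{-1}\log n$, which gives the stated bounds. ∎

**Proof of Lemma 7.** We may assume that all degrees are at most $D$. Give a family the weight $w=\sum_\mu k_\mu|\mu|$, where $k_\mu$ is the order of $\mu$. A family that violates the lemma has $\log n<w\le2N^3$.

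For misleading pieces, list the entries $(\{x,y\},\{\mu(x),\mu(y)\})$ in which $x$ is a left node with $\mu(x)\ne x$ and $y$ is a right node sharing no label with $x$. The first sum in Lemma 9 is then the total score of the bad left pairs, which exceeds $w\eta^{-1}\log^2N$. As above, we drop the degenerate entries and the at most $w$ entries with $e=e'$.

For deficient pieces, list all left–right pairs with no common label. The second sum in Lemma 9 then exceeds $w\eta^{-1}\log^3N$. In both cases, disjointness gives the multiplicity condition of that lemma.

Let the window be centered at $(u,v)$. The family involves at most $2w$ nodes, each within distance $R$ of $u$ or $v$ in the ground-truth graph. So that graph contains a forest rooted at $\{u,v\}$ which covers these nodes and has $j\le2Rw$ edges. Counting plane trees and using $\sum_yp_{xy}\le D$, the expected number of such forests with $j$ edges is at most $(j+1)(4D)^j$. Summed over $j$, this is $\exp(O(w\log N))$.

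Given the forest, the number of families of weight $w$ on its nodes, including their orders and labels, is also $\exp(O(w\log N))$.

Fix a forest and a family, and condition on the forest being present. Remove the at most $8Rw$ entries that involve one of its edges. The other entries keep their joint law, and their sum must still exceed $\frac12w\eta^{-1}\log^2N$. By Lemma 9, the total probability of a violation is at most
$$n^2\sum_{w>\log n}\exp\Big(O(w\log N)-\frac{w\log^2N}{28}\Big)=o(1).\qquad∎$$

## Appendix C. Proof of Corollary 2

Apply Theorem 1 with $C=b_0$ and $\epsilon=1/(2b_0)$, and take $\xi_1=\xi_0/3$. In case (a), we have $\log m\le d^{\xi_0}$ and $\exp(m^\epsilon)\le n$ for large $n$, as required.

In case (b), we construct clusters. Let $\bar d=\max_xd_x$. Make each node $z$ active independently with probability $1/(4\bar d)$. An active $z$ invites each $x$ independently with probability $p_{zx}$. The cluster of $z$ consists of the nodes invited by $z$ and by no other node. It is discarded if $z$ invites more than $m=4\bar d+2$ nodes.

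Suppose that $z$ invites two given nodes $x,y$. By Markov's inequality, its cluster is kept with probability at least $3/4$. Independently, with probability at least $1/2$, no other node invites $x$ or $y$. Hence $\chi_{xy}\ge\sum_zp_{zx}p_{zy}/(11\bar d)$, and
$$\sum_y\chi_{xy}p_{xy}\ge\frac{\mathrm{cc}_x\,d_x^2}{11\bar d}\ge d^{-3\xi_1}d_x.$$
So (M3) holds with $\varphi=d^{-\xi_0}$ and $m=O((\log n)^{b_0})$. Theorem 1 again gives polynomial time. ∎
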